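# Self-Distillation Sparsifies Faster Than It Generalizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel regression, each round of self-distillation reduces the effective number of basis functions in the solution. Mobahi, Farajtabar and Bartlett proved this, and proposed converting it into a generalization bound through an equivalent kernel. With $K$ samples and $s$ effective basis functions, their recipe gives a gap of order $\sqrt{s/K}$ between test and training error. We show that this rate is correct after one round and false after two or more, and we find the rate that replaces it. At constant training error, the worst-case gap after $t\ge1$ rounds has exact order $(s/K)^{1/(t+1)}/(t+1)$. It levels off at $1/\log(K/s)$ once $t$ reaches $\log(K/s)$. The lower bound holds for the Gaussian kernel with noise-free labels. The upper bound holds for every kernel, every distribution with bounded labels, and every data-dependent choice of regularization. In the near-interpolation regime we also find the best constant: to leading order, the gap is at most $2/\log(K/s)$ times the training error.

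## 1 Introduction

**Self-Distillation.** A model is self-distilled when it is retrained on its own predictions. Mobahi, Farajtabar and Bartlett [1] analyzed this loop for regularized regression in a Hilbert space, with each fit trained to a fixed loss tolerance. Each round multiplies the coordinates of the labels, in the eigenbasis of the Gram matrix, by factors that favor large eigenvalues. After several rounds only a few coordinates matter.

**From Sparsity to Generalization.** Section 3.7 of [1] sketches a statistical consequence. The distilled model equals a ridge regression solution for another kernel $g^\dagger$, whose spectrum shrinks with each round. One then inserts this spectrum into the Rademacher bounds of [2, 3]. However, those bounds require a kernel chosen before the sample is drawn, and $g^\dagger$ is built from the sample. This leaves open whether the conclusion is true, and whether the sparsity guarantees anything about test error.

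**Related Work.** Later analyses of self-distillation mix the true labels back in [4], compare risks under a fixed design [5, 6], or derive asymptotic risks for linear models [7, 8]. Instance-wise risks of spectral filters under random design are studied in [9, 10]. A Rademacher bound based on the weight norm appears in [11]. To our knowledge, none of these works proves or refutes a distribution-free bound in terms of the sparsified spectrum.

Several of our ingredients have precedents. Effective-dimension bounds for regularized risk minimization go back to [12]. Capacity bounds from coefficient norms and eigenvalues of the design matrix appear in [13]. It is known that corrections based on the trace of a smoother can misjudge its error under random design [14, 15]. Our example uses a kernel with a large identity component, a mechanism familiar from high-dimensional kernel regression [16, 17].

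**Contributions.** We prove matching upper and lower bounds on the generalization gap as a function of the number of rounds, the effective number of basis functions and the training error. When the last two are constant, the worst-case gap is as follows.

| Rounds $t$ | Recipe of [1] | True order |
|---|---|---|
| $1$ | $K^{-1/2}$ | $K^{-1/2}$ |
| $2$ | $K^{-1/2}$ | $K^{-1/3}$ |
| $1\le t\le\log K$ | $K^{-1/2}$ | $K^{-1/(t+1)}/(t+1)$ |
| $t\ge \log K$ | $K^{-1/2}$ | $1/\log K$ |

The upper bound needs no boundedness, eigenvalue decay or moment assumption on the kernel. It depends on how self-distillation produces sparsity: exact truncation to one basis function can have a constant gap. The sparsity theorems of [1] are unaffected by our results.

**Organization.** Section 2 fixes the setting. Section 3 states the results, and Section 4 gives the extremal example. Appendix A develops the probabilistic tools and Appendix B contains the proofs.

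## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. Scalar functions act entrywise on vectors and spectrally on symmetric matrices. The letter $C$ denotes absolute constants that may change from line to line.

Let $g$ be a fixed positive semidefinite kernel on $\mathcal X$; in [1] it is the Green's function of the regularizer. The pairs $(x_k,y_k)$, $k=1,\dots,K$, are i.i.d. with $|y_k|\le1$, and $\boldsymbol y$ is the vector of labels. Put
$$\boldsymbol G[j,k]\triangleq g(x_j,x_k)/K,\qquad \boldsymbol g_x[k]\triangleq g(x,x_k)/K .$$
The eigenvalues of $\boldsymbol G$ are $d_1\ge\dots\ge d_K\ge0$, and we set $d_j=0$ for $j>K$.

### 2.1 Distillation Chains

The initial training followed by $t$ rounds of self-distillation makes $n=t+1$ fits. A *chain* of $n$ fits has multipliers $c_0,\dots,c_{n-1}>0$, which may depend on the data in any way. Starting from $\boldsymbol y_0=\boldsymbol y$, it computes
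$$\boldsymbol y_{i+1}=\boldsymbol G(c_i\boldsymbol I+\boldsymbol G)^{-1}\boldsymbol y_i,\qquad \boldsymbol\alpha=(c_{n-1}\boldsymbol I+\boldsymbol G)^{-1}\boldsymbol y_{n-1},\qquad f(x)=\boldsymbol g_x^T\boldsymbol\alpha .$$
The procedure of [1] is the *chain with tolerance $\epsilon$*, in which $c_i$ solves $\|\boldsymbol y_{i+1}-\boldsymbol y_i\|^2=K\epsilon$. It collapses to zero if some $\|\boldsymbol y_i\|^2\le K\epsilon$. Our upper bounds cover all chains, while our lower bounds use exactly this procedure.

The predictions on the training set are $\boldsymbol B\boldsymbol y$, where
$$\boldsymbol B\triangleq b(\boldsymbol G),\qquad b(d)\triangleq\prod_{i=0}^{n-1}\frac{d}{d+c_i}.$$
In the eigenbasis of $\boldsymbol G$, this is the diagonal matrix $\boldsymbol B_t$ of [1]. Its trace is the effective number of basis functions.

The training and test errors are
$$\widehat L\triangleq\tfrac1K\|\boldsymbol y-\boldsymbol B\boldsymbol y\|^2\le1,\qquad L\triangleq\mathbb E_{x,y}\big(\bar f(x)-y\big)^2,$$
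where $\bar f$ is $f$ clipped to $[-1,1]$. We clip because $g$ may be unbounded. Clipping has no effect in our examples.

### 2.2 The Equivalent Kernel

The Gram matrix $\boldsymbol G^\dagger$ of the equivalent kernel of [1] has eigenvalues $d_j^\dagger=c_0\,b(d_j)/(1-b(d_j))$. Its scale-free trace is
$$s^\dagger\triangleq\frac{\operatorname{tr}\boldsymbol G^\dagger}{c_0}=\sum_j\frac{b(d_j)}{1-b(d_j)}\ \ge\ \operatorname{tr}\boldsymbol B .$$
The squared norm of $f$ in the Hilbert space of $g^\dagger$ is $\frac1K\boldsymbol y^T\boldsymbol G^\dagger(\boldsymbol G^\dagger+c_0\boldsymbol I)^{-2}\boldsymbol y\le 1/(4c_0)$. If $g^\dagger$ could be treated as fixed, [2] would therefore give, with probability $1-\delta$,
$$L-\widehat L\le C\sqrt{\big(s^\dagger+\log(e/\delta)\big)/K}.\tag{1}$$
No formal theorem of this kind is stated in [1]; inequality (1) is what the recipe there yields. Our upper bounds assume only $\operatorname{tr}\boldsymbol B\le s$, and our examples satisfy the stronger condition $s^\dagger\le s$.

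## 3 The Generalization Gap

The results are expressed through the function
$$\Psi_n(v)\triangleq\frac1{n\big((1+v)^{1/n}-1\big)},\qquad v>0 .$$
Its reciprocal is concave and increasing, and vanishes at zero. Hence $\Psi_n(v)$ decreases in $v$, while $v\Psi_n(v)$ does not decrease. Also $\Psi_n(v)$ increases in $n$, and
$$\frac{v^{-1/n}}n\le\Psi_n(v)\le\frac1{\log(1+v)}.\tag{2}$$
For $v\ge3$, the left side gives the correct order when $n\le\log v$, and the right side does when $n\ge\log v$.

### 3.1 What Sparsity Says About the Spectrum

We first reduce a chain to one number, its total regularization $\tau\triangleq\sum_ic_i$. Define
$$D_n(\tau)\triangleq\sum_j\Big(\frac{nd_j}{nd_j+\tau}\Big)^n .$$

> **Proposition 1.** Every chain of $n$ fits satisfies $\|\boldsymbol\alpha\|\le\sqrt{K\widehat L}/\tau$ and $D_n(\tau)\le\operatorname{tr}\boldsymbol B$.

> **Proposition 2.** Suppose $D_n(\tau)\le s$ with $s\ge1$.
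>
> (i) For every $j>s$, we have $d_j/\tau\le\Psi_n(j/s-1)$.
>
> (ii) If $n\ge2$ and $m\ge2s$, then $\sum_{2s\le j\le m}(d_j/\tau)^2\le C\,m\,\Psi_n(m/s)^2$.

A direction with a small eigenvalue $d$ enters the training predictions with weight $b(d)$, which vanishes like $d^n$. Test predictions, however, feel that eigenvalue at first order in $d/\tau$. The function $\Psi_n$ converts between these two scales.

### 3.2 Upper Bound

> **Theorem 3.** Fix any kernel, any distribution and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $n\ge2$, $s\ge\log(e/\delta)$ and $\ell\in(0,1]$ with $s\log(e/\ell)\le K\ell$. Every chain of $n$ fits with $\operatorname{tr}\boldsymbol B\le s$ and $\widehat L\le\ell$ satisfies
> $$L-\widehat L\le C\left(\ell\,\Psi_n\Big(\frac{K\ell}s\Big)+\sqrt{\frac{\ell\,s\log(e/\ell)}K}\right).\tag{3}$$

The second term is the classical bound for $s$ basis functions fixed in advance. The first is the cost of selecting them by self-distillation. Three consequences follow.

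- Taking $n=2$ and $\ell=1$ proves (1) after one round.
- For $s\le K$, taking $\ell=\max\{\widehat L,\frac sK\log\frac{eK}s\}$ gives $L\le C(\widehat L+\frac sK\log\frac{eK}s)$ after any number of rounds.
- The proof uses $n$ and $\boldsymbol B$ only through the inequality $D_n(\tau)\le s$. So (1) becomes true for chains of every length if $s^\dagger$ is replaced by $D_2(\tau)$. This is the effective number of basis functions of a two-fit chain with $c_0=c_1=\tau/2$.

### 3.3 Matching Lower Bound

> **Theorem 4.** Let $n\ge2$, $\ell\le1/8$ and $6\le s\le K\ell$, with $K\ell$ an integer. There are a positive definite kernel on a finite set and a distribution with noise-free labels for which the following holds with probability at least $1/3$. The chain with tolerance $\epsilon=\ell/n^2$ does not collapse in $n$ fits, and
> $$\widehat L=\ell,\qquad s^\dagger\le s,\qquad L-\widehat L\ge\frac{\ell}{100}\,\Psi_n\Big(\frac{K\ell}s\Big).$$
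> For $\ell=1/8$, the kernel can be taken to be $e^{-\|x-x'\|^2}$, and the probability is at least $1-1/K$.

By (2) and monotonicity in $n$, the first term of (3) dominates the second up to a constant in two cases: when $\ell$ is constant, and when $n\ge3$ and $K\ell/s\ge\log^3(e/\ell)$. In both cases the worst-case gap is
$$\Theta\big(\ell\,\Psi_n(K\ell/s)\big).$$
In the rest of their common range, the two theorems agree within a factor $C\sqrt{\log(e/\ell)}$.

Taking $s=6$ and $\ell=1/8$ shows that **(1) fails for every $t\ge2$**. In that example $c_0\le1$, so $\operatorname{tr}\boldsymbol G^\dagger\le6$ as well. The refined spectral quantity proposed in [1] is at most $\sqrt{\operatorname{tr}\boldsymbol G^\dagger/K}$, so it does not bound the gap either.

### 3.4 The Near-Interpolation Regime

The authors of [1] recommend a small tolerance and many rounds for obtaining sparsity. In this regime we determine the leading constant.

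> **Theorem 5.** (i) For each $\gamma>0$ there is $p>0$ with the following property. For any kernel, any distribution and $1\le s\le pK$, with probability at least $1-e^{-s}$, every chain of any length with $\operatorname{tr}\boldsymbol B\le s$ satisfies
> $$L-\widehat L\le\frac{2\widehat L+\gamma}{\log(K/s)} .$$
>
> (ii) Let $n\ge1$, $0<r<1$ and $2/r\le s\le K$. For the Gaussian kernel there is a distribution such that, with probability at least $1-1/K$, the chain of $n$ fits with tolerance $r^2/n^2$ has $\widehat L=r^2$, $s^\dagger\le s$ and
> $$L-\widehat L\ge2(1-r)(1-K^{-2})\,\widehat L\,\Psi_n(2K/s).$$

If $K/s\to\infty$ and $n/\log(K/s)\to\infty$, then $\Psi_n(2K/s)\log(K/s)\to1$. Since $r$ can be arbitrarily small, the constant $2$ in (i) cannot be lowered.

## 4 Illustrative Example

Let $\mathcal X$ be the disjoint union of sets $\mathcal X_1$ and $\mathcal X_0$, each of size $K^3$. The label is $1$ on $\mathcal X_1$ and $0$ on $\mathcal X_0$. With probability $q$ the input is uniform on $\mathcal X_1$, and otherwise it is uniform on $\mathcal X_0$. For $\rho>0$, let
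$$g(x,x')=\begin{cases}\rho+\mathbf 1[x=x']&x,x'\in\mathcal X_1,\\ \mathbf 1[x=x']/K&x,x'\in\mathcal X_0,\\0&\text{otherwise.}\end{cases}$$
This matrix is positive definite. Under counting measure it is the Green's function of its inverse, so it fits the setting of [1]. The training inputs are distinct with probability at least $1-1/(2K)$.

When $q=1$ we discard $\mathcal X_0$. Then $g/(1+\rho)$ is the Gaussian kernel on the vertices of a regular simplex with squared edge length $\log(1+1/\rho)$. Rescaling a kernel rescales the multipliers and leaves $f$, $\boldsymbol B$ and $s^\dagger$ unchanged.

> **Proposition 6.** Suppose the training inputs are distinct, $K_1\ge1$ of them lie in $\mathcal X_1$, and $r\triangleq n\sqrt{K\epsilon/K_1}<1$. Put $\zeta\triangleq r(1+\rho K_1)$. Then the chain with tolerance $\epsilon$ does not collapse in $n$ fits, $\widehat L=n^2\epsilon$, and
> $$s^\dagger\le\frac{1-r}r+\frac{K_1}{(1+\zeta/n)^n-1}+\frac{K-K_1}{K\zeta},\qquad L\ge qr^2\Big(1+\frac{2(1-r)(1-K^{-2})}\zeta\Big).$$

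With many rounds, $\zeta\approx\log K$ is enough to suppress all but a constant number of basis functions. But a fraction $r/\zeta$ of the surviving function's value on the training points comes from the identity part of the kernel. That fraction is absent at a new point.

**Self-Distillation versus Exact Truncation.** Take $q=1$ and fit only the top eigenvector, as kernel principal component regression does. The smoother has trace $1$ and the training error is $0$. At an unseen point the prediction is $\rho K/(1+\rho K)$, so the test error tends to $1-K^{-2}$ as $\rho\to0$. Sparsity alone therefore guarantees nothing. Self-distillation avoids this outcome because its coefficients are bounded by its residuals (Proposition 1).

## 5 Conclusion

We determined what the sparsity produced by self-distillation certifies about test error. The parametric rate holds after one round. After $t$ rounds the exponent falls from $1/2$ to $1/(t+1)$, and near interpolation only a logarithmic rate remains, with best constant $2$.

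These are worst-case statements, and the extremal distribution depends on $K$. We have not determined whether the factor $\log(e/\ell)$ in the classical term of (3) is needed.

## Appendix A: Random Halves of a Sample

**A smooth loss.** Let
$$\varphi(w)=\begin{cases}w^2&|w|\le2,\\ 8-(4-|w|)^2&2\le|w|\le4,\\ 8&|w|\ge4.\end{cases}$$
Then $\varphi'$ is $2$-Lipschitz and $|\varphi'|\le\min\{4,2\sqrt\varphi\}$. In particular, $\sqrt\varphi$ is $1$-Lipschitz.

For $|y|\le1$ we have $(\bar f-y)^2\le\varphi(f-y)\le(f-y)^2$. Thus $L\le L_\varphi\triangleq\mathbb E\varphi(f(x)-y)$, and the average $\varphi$-loss on the training set is at most $\widehat L$.

**The pooled sample.** Draw $2K$ i.i.d. examples and, independently, a uniformly random set $S$ of $K$ indices. The examples in $S$ form the training set, and the others form a ghost sample. Let $\sigma_i=-1$ on $S$ and $\sigma_i=1$ elsewhere. In this appendix and in the upper-bound proofs, $\boldsymbol y$ denotes the pooled label vector.

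Let $\boldsymbol M[i,j]=g(x_i,x_j)/K$ be the pooled Gram matrix, so that $\boldsymbol G=\boldsymbol M_{SS}$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. Let $\boldsymbol P_j$ project onto its first $j$ eigenvectors, chosen independently of $S$. For $j>2K$ put $\lambda_j=0$ and $\boldsymbol P_j=\boldsymbol I$.

Extend $\boldsymbol\alpha$ by zero outside $S$. The values of $f$ on the pooled sample are then $\boldsymbol M\boldsymbol\alpha$. For $\boldsymbol h\in\mathbb R^{2K}$, define
$$\Delta(\boldsymbol h)\triangleq\frac1K\sum_i\sigma_i\varphi(h_i-y_i),\qquad\Phi(\boldsymbol h)\triangleq\frac1K\sum_i\varphi(h_i-y_i)\le16 .$$
The function $\sqrt\Phi$ is $K^{-1/2}$-Lipschitz. By Cauchy–Schwarz,
$$|\Delta(\boldsymbol h)-\Delta(\boldsymbol h')|\le K^{-1/2}\|\boldsymbol h-\boldsymbol h'\|\big(\sqrt{\Phi(\boldsymbol h)}+\sqrt{\Phi(\boldsymbol h')}\big).\tag{4}$$

**Lemma A.** *Let $\mathcal E$ be an event of probability at least $1-\delta'$. With probability at least $1-2\delta'$ over the training set, the following holds. For every chain there is an outcome in $\mathcal E$, with that training set, at which*
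$$L_\varphi\le\widehat L+\Delta(\boldsymbol M\boldsymbol\alpha)+4\sqrt{L_\varphi/K}.$$

*Proof.* By Markov's inequality, with probability at least $1-2\delta'$ the conditional probability of $\mathcal E$ given the training set exceeds $1/2$. Fix such a training set and a chain. The loss $\varphi(f(x)-y)$ has variance at most $8L_\varphi$. By Chebyshev's inequality, its ghost average is at least $L_\varphi-4\sqrt{L_\varphi/K}$ with conditional probability at least $1/2$. This event meets $\mathcal E$, and the ghost average is at most $\widehat L+\Delta(\boldsymbol M\boldsymbol\alpha)$. ∎

**Two standard facts.** We may generate $S$ by pairing the indices at random and then choosing one index from each pair. Given the pairing, $\langle\boldsymbol\sigma,\boldsymbol a\rangle$ is a Rademacher sum of variance at most $2\|\boldsymbol a\|^2$.

*(F1) Dudley's inequality* [19, Theorem 8.1.6]. Let $\mathcal A$ lie in the ball of radius $R$ about the origin, with Euclidean covering numbers $N(\mathcal A,w)$. For $x\ge1$, with probability at least $1-e^{-x}$,
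$$\sup_{\boldsymbol a\in\mathcal A}|\langle\boldsymbol\sigma,\boldsymbol a\rangle|\le C\int_0^R\sqrt{\log N(\mathcal A,w)}\,dw+CR\sqrt x .$$

*(F2) Haussler's bound* [18]. A class of $[-4,4]$-valued functions of pseudo-dimension at most $k$ has an $L_2(Q)$ $w$-net of size $(C/w)^{Ck}$, for every probability measure $Q$ and $0<w\le1$.

If $V$ is a subspace of dimension at most $k$, the vectors $\boldsymbol h-\boldsymbol y$, $\boldsymbol h\in V$, clipped to $[-4,4]$, form such a class. Both $\varphi$ and $\varphi'$ are Lipschitz functions of the clipped value. So the same bound holds for $\{\varphi(\boldsymbol h-\boldsymbol y):\boldsymbol h\in V\}$ and $\{\varphi'(\boldsymbol h-\boldsymbol y):\boldsymbol h\in V\}$.

**Lemma B.** *Fix the pooled sample and an integer $k\ge1$, and let $V$ be the range of $\boldsymbol P_{32k}$. With probability at least $1-3e^{-k}$:*

*(a) $\lambda_{16k}\le4d_k$;*

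*(b) $|\Delta(\boldsymbol h)|\le C\sqrt{k\,\Phi(\boldsymbol h)\log(48/\Phi(\boldsymbol h))/K}$ for all $\boldsymbol h\in V$;*

*(c) $|\Delta(\boldsymbol h)-\Delta(\boldsymbol h')|\le C\sqrt k\,\|\boldsymbol h-\boldsymbol h'\|/K$ for all $\boldsymbol h,\boldsymbol h'\in V$.*

*Proof.* Condition on the pairing. We show that each part fails with probability at most $e^{-k}$.

(a) We may assume $16k\le2K$. Put $\boldsymbol P=\boldsymbol P_{16k}$. Its diagonal entries lie in $[0,1]$ and sum to $16k$. Thus $\operatorname{tr}\boldsymbol P_{SS}-8k$ is a Rademacher sum whose squared coefficients total at most $4k$. By Hoeffding's inequality, $\operatorname{tr}\boldsymbol P_{SS}\ge5k$ except with probability $e^{-9k/8}$.

The matrix $\boldsymbol P_{SS}$ has rank at most $16k$ and eigenvalues in $[0,1]$. If its $k$th eigenvalue were below $1/4$, its trace would be below $k+4k$. So that eigenvalue is at least $1/4$. Since $\boldsymbol G\succeq\lambda_{16k}\boldsymbol P_{SS}$, part (a) follows.

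(b) For $j\ge0$ let $\beta=16\cdot2^{-j}$. The vectors $\varphi(\boldsymbol h-\boldsymbol y)$ with $\boldsymbol h\in V$ and $\Phi(\boldsymbol h)\le\beta$ have norm at most $\sqrt{8K\beta}$. Apply (F1) with $x=k+j+1$, and (F2) with uniform $Q$. On this set we obtain $|\Delta|\le C\sqrt{k\beta\log(48/\beta)/K}$.

The failure probabilities sum over $j$ to less than $e^{-k}$. For a given $\boldsymbol h$, use the level with $\beta/2<\Phi(\boldsymbol h)\le\beta$. If $\Phi(\boldsymbol h)=0$, then $\Delta(\boldsymbol h)=0$.

(c) Fix a unit vector $\boldsymbol u\in V$. Apply (F1) to $\{\boldsymbol u\circ\varphi'(\boldsymbol h-\boldsymbol y):\boldsymbol h\in V\}$, using (F2) with $Q(i)=u_i^2$. With probability at least $1-e^{-x}$,
$$\sup_{\boldsymbol h\in V}|\langle\boldsymbol u,\boldsymbol\sigma\circ\varphi'(\boldsymbol h-\boldsymbol y)\rangle|\le C(\sqrt k+\sqrt x).$$
Take $x=k+32k\log5$ and a union bound over a $1/2$-net of the unit sphere of $V$, of size at most $5^{32k}$. This gives $\|\boldsymbol P_{32k}\nabla\Delta(\boldsymbol h)\|\le C\sqrt k/K$ throughout $V$. Integrate along the segment from $\boldsymbol h$ to $\boldsymbol h'$. ∎

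The next lemma is needed only for the sharp constant.

**Lemma C.** *For each $a\in(0,1)$ there is $c_a>0$ such that the following holds for all $K$ large enough in terms of $a$. Fix a $2K\times2K$ matrix $0\preceq\boldsymbol T\preceq\boldsymbol I$ and $\boldsymbol\xi\in[-4,4]^{2K}$. With probability at least $1-e^{-c_aK}$,*
$$\|(\boldsymbol T(\boldsymbol\sigma\circ\boldsymbol\xi))_S\|^2\le\vartheta^2\|\boldsymbol\xi_S\|^2+32k+aK$$
*for all $\vartheta\in[0,1]$ and $k$ such that $\boldsymbol T_{SS}$ has at most $k$ eigenvalues above $\vartheta$.*

*Proof.* First let the $2K$ signs be independent, with $S=\{i:\sigma_i=-1\}$. Put $\boldsymbol w=\boldsymbol T(\boldsymbol\sigma\circ\boldsymbol\xi)$ and $\boldsymbol A=\boldsymbol T_{SS}$, and define
$$X=\sum_{i\in S}w_i^2,\qquad Y=\sum_{j\in S}\xi_j^2\big(2(\boldsymbol A^2)_{jj}-A_{jj}^2\big).$$
Expanding both sums gives $\mathbb EX=\mathbb EY=\frac12\sum_{i,j}T_{ij}^2\xi_j^2$.

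*Lower tail of $Y$.* Each row of $\boldsymbol T$ has norm at most $1$, so flipping one sign changes $Y$ by at most $80$. McDiarmid's inequality gives $Y\ge\mathbb EY-aK/3$ except with probability $e^{-a^2K/C}$.

*Upper tail of $X$.* Let $R^2=4608/a$ and
$$Z=F_S(\boldsymbol w)\triangleq\sum_{i\in S}w_i^2+\sum_{i\notin S}(w_i^2-R^2)_+\ \ge X .$$
Since $(w^2-R^2)_+\le w^4/R^2$ and $\mathbb Ew_i^4\le3\cdot16^2$, we have $\mathbb EZ\le\mathbb EX+aK/3$.

The function $F_S$ is convex and has a subgradient $\boldsymbol v$ at $\boldsymbol w$ with $\|\boldsymbol v\|\le2\|\boldsymbol w\|\le8\sqrt{2K}$. Flipping $\sigma_j$ changes $F_S$ by at most $R^2$ at every point, and it subtracts $2\sigma_j\xi_j\boldsymbol T\boldsymbol e_j$ from $\boldsymbol w$. The resulting value $Z^{(j)}$ therefore satisfies
$$Z-Z^{(j)}\le R^2+8|(\boldsymbol T\boldsymbol v)_j| .$$
Hence $\sum_j(Z-Z^{(j)})_+^2\le\nu\triangleq CR^4K$ at every sign vector. Under this condition, [20, Theorem 6.7] gives $\Pr(Z>\mathbb EZ+x)\le e^{-x^2/(2\nu)}$. Take $x=aK/3$.

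*Conclusion.* We have $X\le Y+aK$ except with probability exponentially small in $K$. Conditioning on $|S|=K$ multiplies the failure probability by at most $2K+1$.

Let $\boldsymbol\Pi$ project onto the eigenvectors of $\boldsymbol A$ with eigenvalues above $\vartheta$. Then $\boldsymbol A^2\preceq\vartheta\boldsymbol A+\boldsymbol\Pi$, and $2\vartheta A_{jj}-A_{jj}^2\le\vartheta^2$. Thus $Y\le\vartheta^2\|\boldsymbol\xi_S\|^2+32\operatorname{tr}\boldsymbol\Pi$, and $\operatorname{tr}\boldsymbol\Pi\le k$. ∎

## Appendix B: Proofs

### Proof of Proposition 1

Expanding the product gives $\prod_i(d+c_i)\ge d^n+\tau d^{n-1}$. Therefore
$$\frac{d^{n-1}}{\prod_i(d+c_i)}\le\frac{1-b(d)}\tau\qquad(d\ge0).\tag{5}$$
The left side, evaluated at $\boldsymbol G$, maps $\boldsymbol y$ to $\boldsymbol\alpha$. Hence $\|\boldsymbol\alpha\|\le\|(\boldsymbol I-\boldsymbol B)\boldsymbol y\|/\tau$. The second claim follows from the AM–GM inequality $\prod_i(d+c_i)\le(d+\tau/n)^n$. ∎

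### Proof of Proposition 2

(i) We may assume $d_j>0$. The terms of $D_n(\tau)$ do not increase with the index, so $j(1+\tau/(nd_j))^{-n}\le s$. Rearranging gives the claim.

(ii) For $j\ge2s$, part (i) and (2) give $d_j/\tau\le\Psi_n(j/(2s))\le3/2$.

If $n=2$, the $j$th term of $D_2(\tau)$ is then at least $(d_j/\tau)^2/4$. So the sum is at most $4s$, which is at most $16m\Psi_2(m/s)^2$ by (2).

If $n\ge3$, write $H=1/\Psi_n$. Let $1\le v\le v'$ and $R=(1+v')/(1+v)\le v'/v$. Then
$$H(v')-H(v)=(1+v)^{1/n}\,n(R^{1/n}-1)\le3(1+v)^{1/n}(R^{1/3}-1),$$
$$H(v)\ge(1+v)^{1/n}\,n(1-2^{-1/n})\ge\tfrac12(1+v)^{1/n}.$$
Together these give $\Psi_n(v)\le6(v'/v)^{1/3}\Psi_n(v')$. The sum is therefore at most
$$36\,\Psi_n\big(m/(2s)\big)^2\sum_{j\le m}(m/j)^{2/3}\le432\,m\,\Psi_n(m/s)^2.\qquad∎$$

### Proof of Theorem 3

Let $\mathcal E$ be the event that Lemma B holds for every power of two $k\ge4\log(e/\delta)$. Its probability is at least $1-\delta/2$. We first bound $\Delta(\boldsymbol M\boldsymbol\alpha)$ on $\mathcal E$ for any admissible $n,s,\ell$ and any chain satisfying the hypotheses. Write
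$$\psi=\Psi_n(K\ell/s),\qquad E=\ell\psi+\sqrt{\ell s\log(e/\ell)/K},\qquad W=\Phi(\boldsymbol M\boldsymbol\alpha)+\ell .$$
The hypotheses imply $K\ell\ge s\ge1$ and $E\le3\ell$.

Let $k$ and $m$ be the least powers of two with $k\ge4s$ and $m\ge4K\ell$, so that $k\le m$. For each power of two $j\ge k$, put $\boldsymbol h_j=\boldsymbol P_{16j}\boldsymbol M\boldsymbol\alpha$. By Lemma B(a) and Propositions 1 and 2,
$$\|\boldsymbol M\boldsymbol\alpha-\boldsymbol h_j\|\le4d_j\|\boldsymbol\alpha\|\le4(d_j/\tau)\sqrt{K\ell}\le6\sqrt{K\ell}.\tag{6}$$
In particular, $\Phi(\boldsymbol h_j)\le CW$. We treat three parts of the pooled spectrum in turn.

*Head.* The function $x\log(48/x)$ increases on $(0,16]$, so on this interval it is at most $\max\{x,\ell\}\log(48/\ell)$. Lemma B(b) gives
$$|\Delta(\boldsymbol h_k)|\le C\sqrt{Ws\log(e/\ell)/K}.$$

*Middle.* Let $j$ range over $k,2k,\dots,m/2$. The vectors $\boldsymbol\alpha_j=(\boldsymbol P_{32j}-\boldsymbol P_{16j})\boldsymbol\alpha$ are orthogonal components of $\boldsymbol\alpha$, and $\|\boldsymbol h_{2j}-\boldsymbol h_j\|\le4d_j\|\boldsymbol\alpha_j\|$. Lemma B(c) and Cauchy–Schwarz give
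$$|\Delta(\boldsymbol h_m)-\Delta(\boldsymbol h_k)|\le\frac CK\sum_j\sqrt j\,d_j\|\boldsymbol\alpha_j\|\le\frac{C\|\boldsymbol\alpha\|}K\Big(\sum_jjd_j^2\Big)^{1/2}.$$
Now $jd_j^2\le2\sum_{j/2<i\le j}d_i^2$ and $k/2\ge2s$. By Propositions 1 and 2(ii), the right side is at most
$$\frac CK\sqrt{K\ell}\,\sqrt m\,\Psi_n(m/s)\le C\ell\psi .$$

*Tail.* Proposition 2(i) gives $d_m/\tau\le\psi$. By (4) and (6),
$$|\Delta(\boldsymbol M\boldsymbol\alpha)-\Delta(\boldsymbol h_m)|\le C\psi\sqrt{\ell W}.$$

Adding the three bounds yields $\Delta(\boldsymbol M\boldsymbol\alpha)\le CE\sqrt{W/\ell}$. Since $\Phi(\boldsymbol M\boldsymbol\alpha)\le2\widehat L+\Delta(\boldsymbol M\boldsymbol\alpha)$, we get $W\le3\ell+C\sqrt{\ell W}$. Hence $W\le C\ell$, and $\Delta(\boldsymbol M\boldsymbol\alpha)\le CE$ on $\mathcal E$.

By Lemma A, with probability at least $1-\delta$ all such chains satisfy
$$L_\varphi\le\widehat L+CE+4\sqrt{L_\varphi/K}.$$
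Because $1/K\le\ell$, this first implies $L_\varphi\le C\ell$. The last term is then at most $C\sqrt{\ell/K}\le CE$. Finally, $L\le L_\varphi$. ∎

### Proof of Proposition 6

The label vector is an eigenvector of $\boldsymbol G$ with eigenvalue $d_*=(1+\rho K_1)/K$, and its norm is $\sqrt{K_1}$. The remaining eigenvalues are $1/K$, with multiplicity $K_1-1$, and $1/K^2$, with multiplicity $K-K_1$.

Each fit rescales the labels and shortens them by $\sqrt{K\epsilon}$. With $\theta=r/n$, this gives
$$\boldsymbol y_i=(1-i\theta)\boldsymbol y,\qquad c_i=\frac{\theta d_*}{1-(i+1)\theta}\ge\frac\zeta{nK}.$$
No collapse occurs, since $(i+1)\theta\le r<1$ for $i<n$. Also $\widehat L=r^2K_1/K=n^2\epsilon$.

We bound the three contributions to $s^\dagger$.

- At $d_*$ we have $b(d_*)=1-r$.
- At $1/K$ we have $1/b(1/K)\ge(1+\zeta/n)^n$.
- At $d=1/K^2$, inequality (5) gives $b(d)/(1-b(d))\le d/\tau\le1/(K\zeta)$.

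Summing proves the bound on $s^\dagger$.

The coefficients are $\boldsymbol\alpha=(1-r)\boldsymbol y/d_*$. Thus $f$ is $0$ on $\mathcal X_0$ and $1-r$ at the training points in $\mathcal X_1$. At every other point of $\mathcal X_1$,
$$f(x)=\frac{(1-r)\rho K_1}{1+\rho K_1},\qquad 1-f(x)=r\Big(1+\frac{1-r}\zeta\Big).$$
These points make up a fraction at least $1-K^{-2}$ of $\mathcal X_1$. Squaring and averaging proves the bound on $L$. ∎

### Proof of Theorem 4

Put $v=16K\ell/s$ and $\psi=\Psi_n(v)$, so that $\psi\le1$. Use the example of Section 4 with $q=8\ell$ and $\rho=1/(K\ell\psi)$.

The count $K_1$ is binomial with integer mean $8K\ell$, which is therefore also a median. Chernoff's bound gives $\Pr(K_1<4K\ell)\le e^{-K\ell}\le e^{-6}$. Since $K\ge48$, with probability at least $\frac12-e^{-6}-\frac1{96}\ge\frac13$ the inputs are distinct and $4K\ell\le K_1\le8K\ell$.

On this event, $r=\sqrt{K\ell/K_1}\in[1/\sqrt8,1/2]$ and $1/\psi\le\zeta\le5/\psi$. The lower bound on $\zeta$ means that $(1+\zeta/n)^n-1\ge v$. Proposition 6 gives $\widehat L=\ell$ and
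$$s^\dagger\le2+8K\ell/v+1=3+s/2\le s .$$
Moreover $qr^2\ge\ell$, so
$$L-\ell\ge\frac{(1-K^{-2})\,\ell\psi}5\ge\frac{\ell\psi}6\ge\frac\ell{96}\,\Psi_n(K\ell/s).$$

If $\ell=1/8$, then $q=1$ and $K_1=K$, so only distinctness of the inputs is needed. After rescaling to the Gaussian kernel we have $d_*\le1$. Hence $c_0\le1$, as used in Section 3.3. ∎

### Proof of Theorem 5

(i) Put $\Lambda=\log(K/s)$ and $k=\lceil K/\Lambda^4\rceil$, and fix $a\in(0,1)$ with $16\sqrt a\le\gamma/2$. We take $\Lambda$ large in terms of $\gamma$. All $o(\cdot)$ terms refer to $\Lambda\to\infty$ and are uniform in the kernel, distribution and chain. Note that $K\ge e^\Lambda$. Propositions 1 and 2(i), together with (2), give
$$d_k/\tau\le\eta\triangleq\frac1{\log(k/s)}=\frac{1+o(1)}\Lambda .$$

*Linearization.* Let $\lambda=\lambda_{16k}$ and $\boldsymbol T=\boldsymbol M(\boldsymbol I-\boldsymbol P_{16k})/\lambda$, with $\boldsymbol T=0$ if $\lambda=0$. Then $0\preceq\boldsymbol T\preceq\boldsymbol I$, and $\boldsymbol T$ does not depend on $S$. Write
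$$\boldsymbol M\boldsymbol\alpha=\boldsymbol h+\lambda\boldsymbol T\boldsymbol\alpha,\qquad\boldsymbol h=\boldsymbol P_{16k}\boldsymbol M\boldsymbol\alpha,\qquad\boldsymbol\xi=\varphi'(\boldsymbol h-\boldsymbol y).$$
On the event of Lemma B we have
$$\lambda\le4d_k,\qquad\|\lambda\boldsymbol T\boldsymbol\alpha\|\le4\eta\sqrt K,\qquad|\Delta(\boldsymbol h)|\le C/\Lambda^2 .$$
Since $\varphi'$ is $2$-Lipschitz and $\boldsymbol\alpha$ is supported on $S$, Taylor's formula gives
$$\Delta(\boldsymbol M\boldsymbol\alpha)\le\frac C{\Lambda^2}+\frac{\lambda\|\boldsymbol\alpha\|}K\,\|(\boldsymbol T(\boldsymbol\sigma\circ\boldsymbol\xi))_S\|+16\eta^2.\tag{7}$$
The bound $|\varphi'|\le2\sqrt\varphi$ and the Lipschitz property of $\sqrt\varphi$ also give
$$\|\boldsymbol\xi_S\|\le2\sqrt K\big(\sqrt{\widehat L}+4\eta\big).\tag{8}$$

*The linear term.* It vanishes if $\lambda=0$, so assume $\lambda>0$. Since $\boldsymbol T_{SS}\preceq\boldsymbol G/\lambda$ and $\boldsymbol T\preceq\boldsymbol I$, the matrix $\boldsymbol T_{SS}$ has at most $k$ eigenvalues above $\vartheta=\min\{1,d_k/\lambda\}$.

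By (F2), the set $\{\varphi'(\boldsymbol h'-\boldsymbol y):\boldsymbol h'\in\operatorname{range}\boldsymbol P_{16k}\}$ has a Euclidean $a\sqrt K$-net in $[-4,4]^{2K}$ of size $(C/a)^{Ck}=e^{o(K)}$. This net does not depend on $S$. Apply Lemma C to each of its points, and take $\Lambda$ large enough that $32k\le aK$. Except with probability $e^{-c_aK/2}$, every possible $\boldsymbol\xi$ then satisfies
$$\|(\boldsymbol T(\boldsymbol\sigma\circ\boldsymbol\xi))_S\|\le\vartheta\|\boldsymbol\xi_S\|+2a\sqrt K+\sqrt{2aK}\le\vartheta\|\boldsymbol\xi_S\|+4\sqrt{aK}.$$

Insert this and (8) into (7). Using $\lambda\vartheta\le d_k$, $\lambda\le4d_k$ and $d_k\|\boldsymbol\alpha\|\le\eta\sqrt{K\widehat L}$, we obtain
$$\Delta(\boldsymbol M\boldsymbol\alpha)\le\eta\big(2\widehat L+16\sqrt a\big)+\frac C{\Lambda^2}\le\frac{2\widehat L+\gamma/2+o(1)}\Lambda .$$

*Removing the ghost sample.* Lemma A adds at most $C/\sqrt K=o(1/\Lambda)$. The total failure probability is at most $6e^{-k}+2e^{-c_aK/2}$. This is below $e^{-s}$ for large $\Lambda$, because $s\ge1$ and both $k/s$ and $K/s$ tend to infinity.

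(ii) Use the example with $q=1$, and choose $\rho$ so that $\zeta=1/\Psi_n(2K/s)$. This is possible because that value is at least $\log3>r$. When the inputs are distinct, Proposition 6 gives $\widehat L=r^2$, $s^\dagger\le1/r+s/2\le s$, and the stated bound on $L$. ∎
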